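# The Maximum Separation Subspace with Many Classes and Many Predictors: A Necessary and Sufficient Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum separation subspace (MASES) of Zhang, Mai and Zou (2020) is a smallest linear reduction that retains the Hellinger separation between the classes of a categorical response. They proved that it can be estimated consistently when the number $p$ of predictors and the number $C$ of classes are fixed. We determine how fast both may grow. We keep their smoothness conditions, add a bound on second moments, and let the class probabilities range from order $1/C$ to $\kappa/C$. For structural dimension $d\le7$, uniformly consistent estimation from $n$ observations is possible if and only if
$$n\gg p+\min\{(\kappa pC)^{1/2},\,(pC^2)^{1/3}\}.$$
For classes of comparable size the result holds for every $d$, and the condition becomes $n\gg p+\sqrt{pC}$. The number of classes may therefore be almost $n^2$. One estimator, built from pairs of observations with a common label, attains the threshold without knowing $\kappa$. It succeeds in a range where the separation itself has no uniformly consistent estimator.

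**Keywords:** Categorical response; diverging number of classes; Hellinger distance; minimax lower bound; sample complexity; sufficient dimension reduction.

## 1. Introduction

### 1.1 Maximum separation subspace

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $B^TX$ that carry all of its information about a response $Y$. Let $Y\in\{1,\dots,C\}$, let $\pi_k=\Pr(Y=k)$, and let $f_k^B$ be the density of $B^TX$ in class $k$. Zhang, Mai and Zou (2020), henceforth ZMZ, score a reduction by
$$\mathcal H(B^TX)=\sum_{j<k}w_{jk}\Big\{1-\int\sqrt{f_j^Bf_k^B}\Big\}.$$
They propose the equal weights $w_{jk}=2/\{C(C-1)\}$ and the proportional weights $w_{jk}=(\pi_j+\pi_k)/(C-1)$. Either choice may be used throughout this paper.

By their Theorem 1, the *lost separation*
$$\Delta(B)=\mathcal H(X)-\mathcal H(B^TX)\ge0$$
vanishes exactly when $Y\perp\!\!\!\perp X\mid B^TX$. A MASES is the span of such a $B$ with the fewest columns.

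ZMZ estimate each $f_k^B$ by a kernel method. Their Theorem 3 gives uniform convergence of the resulting criterion. Their Theorem 4, the result we improve, deduces that its optimizer converges to the set of MASES. Both concern one fixed law, so that $p$ and $C$ are fixed and every class is observed infinitely often.

### 1.2 Growing numbers of predictors and classes

For fixed $p$, other estimators that avoid the linearity condition are studied by Dalalyan et al. (2008), Ma and Zhu (2013), Quach and Li (2021) and Hong et al. (2024). For growing $p$, Lin et al. (2018) show that sliced inverse regression (SIR) is consistent exactly when $p/n\to0$, under the linearity and coverage conditions.

The closest SDR result with growing $C$ is that of Chen et al. (2018), who build on Cui et al. (2015). They allow polynomially many classes of comparable size, and their criterion estimates a distribution function within each class. When $C\gg n$, a typical class is observed at most once, and its distribution cannot be estimated.

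Two observations per group can suffice to recover a common subspace in first-moment models. Examples are two-per-slice SIR (Hsing and Carroll, 1992) and the linear models of Kong et al. (2020) and Duchi et al. (2022). Pairs with a shared latent class also underlie the theory of contrastive learning (Arora et al., 2019; Tosh et al., 2021). We borrow this use of pairs. We know of no earlier result that determines, in terms of $p$ and $C$, the sample size needed to learn an entire sufficient reduction in a nonparametric model.

### 1.3 Contributions

Let $\kappa/C$ bound the class probabilities, where $1\le\kappa\le C$, and put
$$n_*=p+\min\{(\kappa pC)^{1/2},\,(pC^2)^{1/3}\}.\tag{1.1}$$
Our main result, Theorem 4, shows that $n/n_*\to\infty$ is necessary and sufficient for uniformly consistent estimation. Necessity holds for every structural dimension $d$. Sufficiency holds for every $\kappa$ when $d\le7$, and for every $d$ when $\kappa$ is bounded.

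For fixed $p$, the exact range is thus $C=o(n^2)$ with classes of comparable size, and $C=o(n^{3/2})$ with no upper restriction on the class probabilities. The upper bound needs no linearity, coverage, uniqueness or eigenvalue condition, and no lower bound on any density.

We also show that the analogue of ZMZ's Theorem 3 fails for every estimator once $C\ge n^{1+a}$ with $a>0$. Consistency in this range has to come from a different argument.

Section 2 relates lost separation to a quantity that pairs can estimate. Section 3 discusses plug-in estimation and the link with distribution testing. Section 4 gives the estimator and the main theorems, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Lost Separation

### 2.1 Notation and conditions

Fix $d\ge1$ and $M\ge1$, and let $p>d$ and $C\ge2$. Write $\mathbb S=\{B\in\mathbb R^{p\times d}:B^TB=I_d\}$ and $\mathbf P_B=BB^T$. Matrix norms are Frobenius norms unless marked otherwise. Let $P_k$ be the law of $X$ in class $k$, and put $P=\sum_k\pi_kP_k$ and $f^B=\sum_k\pi_kf_k^B$. We write $P_kg=\int g\,dP_k$.

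The letters $A$ and $c$ denote positive constants that depend only on $(d,M)$, and $\gamma$ denotes a positive constant that depends only on $d$. Their values may change between occurrences.

The class $\mathcal P(p,C,\kappa)$ consists of the laws that satisfy the following conditions for all $k$ and all $B\in\mathbb S$.

- **(C0)** $Y\perp\!\!\!\perp X\mid\beta^TX$ for some $\beta\in\mathbb S$.
- **(C1)** $\|\nabla^2f_k^B(u)\|_{op}\le M$ for all $u\in\mathbb R^d$.
- **(C2)** $f_k^B(u)\le M$ for all $u\in\mathbb R^d$.
- **(C3)** $\mathrm E\{(b^TX)^2\mid Y=k\}\le M$ for every unit vector $b$.
- **(C4)** $1/(MC)\le\pi_k\le\kappa/C$.

Condition (C0) says that the MASES dimension is at most $d$. Conditions (C1) and (C2) are those of ZMZ. Their constants can be made arbitrarily small by dilating $X$, so we add (C3) to fix the scale. The lower bound in (C4) is imposed because the weights $w_{jk}$ count every class, however rare. The upper bound is vacuous when $\kappa=C$.

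### 2.2 A quantitative criterion for sufficiency

Besides $\Delta$, we control the change in the posterior probabilities,
$$R(B)=\mathrm E\sum_k\big|\Pr(Y=k\mid X)-\Pr(Y=k\mid B^TX)\big|.$$
Define a signed measure and its Fourier transform by
$$\nu_k^B(dx)=f^B(B^Tx)P_k(dx)-f_k^B(B^Tx)P(dx),\qquad \psi_k(B,t)=\int e^{it^Tx}\,\nu_k^B(dx).$$
All the measures $\nu_k^B$ vanish when $B^TX$ is sufficient. Density-weighted characteristic functions of this kind are used to test conditional independence by Su and White (2007) and Wang et al. (2015). With $\beta$ as in (C0), put
$$F_k(B)=\int_{\mathbb R^d}\frac{|\psi_k(B,\beta\omega)|^2}{(1+|\omega|)^{d+3}}\,d\omega,\qquad \bar F(B)=\sum_k\pi_kF_k(B).$$

**Theorem 1** *For every law in $\mathcal P(p,C,\kappa)$ and every $B\in\mathbb S$,*
$$\Delta(B)\le3M\,R(B)^{1/2},\qquad R(B)\le A\,\bar F(B)^\gamma.$$
*The second inequality does not use (C4).*

The constants are free of $p$ and $C$. Given $P$, the quantity $|\psi_k|^2$ is quadratic in $P_k$, so two observations from class $k$ can estimate it with little bias.

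### 2.3 An illustrative example

Let $\phi_p$ be the standard normal density on $\mathbb R^p$, and let $G(u)=(2d)^{-1}\sum_{l=1}^d\sin u_l$. Give class $k$ the density
$$\phi_p(x)\{1+s_kG(\beta^Tx)\},\qquad s_k\in[-1,1].\tag{2.1}$$
These are densities because $G$ is odd and $|G|\le1/2$. All our negative results are proved within this family.

**Proposition 1** *There is $M_0=M_0(d)\ge11$ such that (2.1) satisfies (C0)–(C3) whenever $M\ge M_0$. Suppose also that (C4) holds, that $s_k\in\{-1,0,1\}$ for all $k$, and that $s_j\ne s_k$ for at least a quarter of the pairs $j<k$. Then for each $\epsilon>0$ there is $c_\epsilon>0$, depending only on $(\epsilon,d,M)$, such that*
$$\|\mathbf P_B-\mathbf P_\beta\|\ge\epsilon\quad\Longrightarrow\quad\Delta(B)\ge c_\epsilon.$$
*In particular, $\mathrm{span}(\beta)$ is the unique MASES.*

## 3. Connections with other methods

### 3.1 Plug-in estimation of the criterion

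The consistency proof of ZMZ passes through uniform estimation of $B\mapsto\mathcal H(B^TX)$. With many classes, even its maximum value cannot be estimated.

**Proposition 2** *Let $C=C_n\ge n^{1+a}$ for a fixed $a>0$. No estimator of $\mathcal H(X)$ is uniformly consistent over the laws (2.1) with $\pi_k=1/C$, even if $\beta$ is known.*

The proof uses priors with matching moments, as in Lepski et al. (1999).

### 3.2 Testing discrete distributions

The following heuristic explains (1.1) when $C>n$. Classes of probability about $1/C$ produce about $n^2/C$ pairs with a common label. More frequent classes can produce about $\min(n,\kappa n^2/C)$ pairs, and these may be uninformative. A class seen twice does not reveal which kind it is. A search over directions in $\mathbb R^p$ must therefore detect a signal of size $n^2/C$ against noise of size $\{p\min(n,\kappa n^2/C)\}^{1/2}$.

Frequent symbols hide rare ones in the same way in closeness testing (Batu et al., 2013). The expressions $(pC)^{1/2}$ and $(pC^2)^{1/3}$ also occur in the sample complexity of testing independence in a $C\times p$ table (Diakonikolas and Kane, 2016). Our lower bound adapts their construction and information calculation. Our upper bound must also deal with an unknown continuous predictor distribution, uniformly over subspaces and without losing a logarithmic factor.

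## 4. Estimation and Consistency

### 4.1 Estimation procedure

We observe $n\ge4$ independent copies of $(X,Y)$. Keep the first $n_0=\lfloor n/2\rfloor$ predictors as an unlabeled reference sample $\tilde X_1,\dots,\tilde X_{n_0}$.

Suppose class $k$ occurs $n_k$ times among the remaining observations. Form $m_k=\lfloor n_k/2\rfloor$ disjoint pairs from that class, in order of appearance. List all the pairs as $(X_i,X_i')$, $i\le N=\sum_km_k$. Note that $N\le n_0$. If $N\le p$, return a fixed element of $\mathbb S$. Otherwise put
$$\theta=p/N,\qquad D=\max(8,d+1),\qquad h=\theta^{1/D}.$$

With $K_h(u)=h^{-d}\phi_d(u/h)$, define
$$W_h^{B,t}(x,x')=K_h\{B^T(x-x')\}\big(e^{it^Tx}-e^{it^Tx'}\big),$$
$$\hat\xi^{B,t}(x)=\frac1{n_0}\sum_{j=1}^{n_0}W_h^{B,t}(x,\tilde X_j),\qquad \hat T(B,t)=\frac1N\sum_{i=1}^N\mathrm{Re}\Big\{\hat\xi^{B,t}(X_i)\,\overline{\hat\xi^{B,t}(X_i')}\Big\}.$$
Let $\mathcal B$ be a maximal $\theta^d$-separated subset of $\mathbb S$. Let $\mathcal T$ be a maximal $\theta$-separated subset of $\{t\in\mathbb R^p:|t|\le1/\theta\}$. The estimator is
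$$\hat B\in\arg\min_{B\in\mathcal B}\ \max_{t\in\mathcal T}\ \frac{\hat T(B,t)}{(1+|t|)^2}.\tag{4.1}$$
It requires $d$, but not $M$, $\kappa$, $C$ or the class probabilities.

### 4.2 Finite-sample bounds

Put $N_0=\min(n,n^2/C)$ and $N_1=\min(n,\kappa n^2/C)$.

**Theorem 2** *For every law in $\mathcal P(p,C,\kappa)$,*
$$\mathrm E\Delta(\hat B)+\mathrm ER(\hat B)\le Aq^\gamma,\qquad q=\frac{p+p^{4/D}N_1^{1-4/D}}{N_0}.$$
*If $d\le7$ or $\kappa\le M$, then*
$$\mathrm E\Delta(\hat B)+\mathrm ER(\hat B)\le A(n_*/n)^\gamma.$$
*The bounds on $\mathrm ER(\hat B)$ hold without the lower bound on $\pi_k$ in (C4).*

**Theorem 3** *Let $M\ge M_0$ and $L\ge1$. There is $\epsilon>0$, depending only on $(d,M,L)$, with the following property. If $n\le Ln_*$, then for every estimator $\tilde B\in\mathbb S$ there is a law in $\mathcal P(p,C,\kappa)$ that satisfies all hypotheses of Proposition 1 and under which*
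$$\Pr\big\{\|\mathbf P_{\tilde B}-\mathbf P_\beta\|\ge\epsilon\ \text{ and }\ \Delta(\tilde B)\ge\epsilon\big\}\ge1/7.$$

### 4.3 Consistency

Now let $p$, $C$ and $\kappa$ depend on $n$. Define
$$\mathrm{dist}(B)=\inf\{\|\mathbf P_B-\mathbf P_{B'}\|:B'\in\mathbb S,\ \Delta(B')=0\}.$$
Call a sequence of laws *well separated* if $\liminf_n\inf\{\Delta(B):\mathrm{dist}(B)\ge\epsilon\}>0$ for every $\epsilon>0$.

**Theorem 4** *Fix $d$ and $M\ge M_0$, and suppose that $d\le7$ or that $\kappa\le M$ for all $n$. Then*
$$\inf_{\tilde B}\ \sup_{\mathcal P(p,C,\kappa)}\mathrm E\Delta(\tilde B)\to0\quad\Longleftrightarrow\quad\frac n{n_*}\to\infty.$$
*If $n/n_*\to\infty$, the estimator (4.1) achieves this convergence, and $\mathrm{dist}(\hat B)\to0$ in probability along every well separated sequence in $\mathcal P(p,C,\kappa)$. Otherwise no estimator has the latter property.*

A fixed law that satisfies ZMZ's conditions and has finite second moments belongs to $\mathcal P(p,C,C)$ for some $M\ge C$. As a constant sequence it is well separated. For such laws, and for every $d$, Theorem 4 recovers the conclusion of their consistency theorem, whether or not the MASES is unique.

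## 5. Discussion

Within the range of Theorem 4, the sample size needed for any sufficiently small fixed loss is of order $n_*$, with no logarithmic gap. We have not determined its dependence on the accuracy, and the exponent $\gamma$ in our proof is small. For $d\ge8$ and unbounded $\kappa$, Theorems 2 and 3 give a sufficient and a necessary condition that need not coincide.

The positive results concern the new estimator (4.1), which searches a set of size exponential in $p$. Whether a polynomial-time method reaches the same threshold remains open.

## Appendix A. Proofs and Technical Details

We use four standard facts. For the first three see Boucheron et al. (2013). The fourth is negative association of the multinomial law (Joag-Dev and Proschan, 1983).

- **(T1)** An $\epsilon$-separated subset of a ball of radius $\rho$ in an $m$-dimensional normed space has at most $(1+2\rho/\epsilon)^m$ points.
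- **(T2)** Consider $J$ averages, each of $N$ independent centered variables bounded by $b$ and with mean variance at most $\sigma^2$. The expected maximum of their absolute values is at most $A\{\sigma\sqrt{\log(2J)/N}+b\log(2J)/N\}$.
- **(T3)** An average of $m$ i.i.d. Hilbert space vectors of norm at most $b$ is within $b(1+\sqrt{2x})/\sqrt m$ of its mean with probability at least $1-e^{-x}$.
- **(T4)** For multinomial counts $n_k$ and nonnegative nonincreasing functions $g_k$, we have $\mathrm E\prod_kg_k(n_k)\le\prod_k\mathrm Eg_k(n_k)$.

Put $\xi_h^{B,t}(x)=\int W_h^{B,t}(x,x')P(dx')$. By (C2), $|\xi_h^{B,t}|\le2M$.

**Lemma 1** *Let $f$ be $f_k^B$ or $f^B$. For all $h,\tau>0$,*
$$|K_h*f-f|\le\tfrac12dMh^2,\qquad|\nabla f|^2\le2Mf,\qquad\int\min(f,\tau)\le A\tau^{2/(d+2)}.\tag{A.1}$$
*Moreover $|\psi_k|\le2M$, and*
$$|P_k\xi_h^{B,t}-\psi_k(B,t)|\le dMh^2,\tag{A.2}$$
$$|\psi_k(B,t)-\psi_k(B',t')|\le A\big(\|B-B'\|^{2/(d+3)}+|t-t'|\big).\tag{A.3}$$

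**Proof** The first bound in (A.1) follows from Taylor's theorem, as in Lemma 1 of ZMZ. The second is Glaeser's inequality, which follows from
$$0\le f\{u-\nabla f(u)/M\}\le f(u)-|\nabla f(u)|^2/(2M).$$
For the third, (C3) bounds the integral by $A\tau\rho^d+dM\rho^{-2}$ for every $\rho>0$. Take $\rho=\tau^{-1/(d+2)}$.

Since $|\nu_k^B|\le M(P_k+P)$, we have $|\psi_k|\le2M$, and (C3) gives the Lipschitz bound in $t$. Next,
$$P_k\xi_h^{B,t}=\int e^{it^Tx}\big\{(K_h*f^B)(B^Tx)P_k(dx)-(K_h*f_k^B)(B^Tx)P(dx)\big\},$$
so (A.1) gives (A.2). The kernel $K_h$ has Lipschitz constant at most $Ah^{-d-1}$. Hence (A.2) and (C3) give
$$|\psi_k(B,t)-\psi_k(B',t)|\le Ah^2+Ah^{-d-1}\|B-B'\|.$$
Take $h=\|B-B'\|^{1/(d+3)}$. ∎

### Proof for Theorem 1

Expectations in this proof are under $P$. Write $U=B^TX$, $r_k=dP_k/dP$ and
$$\bar r_k=\mathrm E(r_k\mid U)=f_k^B(U)/f^B(U),\qquad e_k=\mathrm E(|r_k-\bar r_k|\mid U).$$
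Then $R(B)=\sum_k\pi_k\mathrm Ee_k$ and $\sum_k\pi_ke_k\le2$.

Cauchy–Schwarz and $(\sqrt a-\sqrt b)^2\le|a-b|$ give
$$\mathrm E\big(\sqrt{\bar r_j\bar r_k}-\sqrt{r_jr_k}\big)\le(\mathrm Ee_j)^{1/2}+(\mathrm Ee_k)^{1/2}.$$
For either choice of weights, the pairs that involve class $j$ have total weight at most $\pi_j+2/C\le3M\pi_j$. Summing and applying Jensen's inequality proves the first claim.

For the second claim, put $I_k=\int r_k(1+r_k)^{-1}d\nu_k^B$. Since $d\nu_k^B=f^B(U)(r_k-\bar r_k)\,dP$, we may subtract $\bar r_k/(1+\bar r_k)$ from the integrand. Conditional Cauchy–Schwarz then gives
$$I_k=\mathrm E\frac{f^B(U)(r_k-\bar r_k)^2}{(1+r_k)(1+\bar r_k)}\ge\mathrm E\frac{f^B(U)\,e_k^2}{(1+\bar r_k)^2}.$$
Let $0<\tau\le1$. On the event $f^B(U)\ge\tau$ we have $1+\bar r_k\le2M/\tau$. By (A.1), the complementary event has probability at most $A\tau^{2/(d+2)}$. Therefore
$$R(B)\le A\tau^{2/(d+2)}+2M\tau^{-3/2}\Big(\sum_k\pi_kI_k\Big)^{1/2}.\tag{A.4}$$

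It remains to bound $I_k$ from above. By (C0), $r_k/(1+r_k)$ equals $f_k^\beta/(f_k^\beta+f^\beta)$ evaluated at $\beta^Tx$. For $0<\sigma\le1$ put
$$\varphi_k=\frac{f_k^\beta}{f_k^\beta+f^\beta+\sigma}.$$
Because $|\nu_k^B|\le M(P_k+P)$, replacing the integrand of $I_k$ by $\varphi_k(\beta^Tx)$ costs at most $M\int\min(f_k^\beta,\sigma)\le A\sigma^{2/(d+2)}$. By (A.1), $|\nabla\varphi_k|\le A\sigma^{-1/2}$. A further replacement of $\varphi_k$ by $K_\sigma*\varphi_k$ therefore costs at most $A\sigma^{1/2}$.

Since $\int\varphi_k\le1/\sigma$, Fourier inversion and Cauchy–Schwarz give
$$\Big|\int(K_\sigma*\varphi_k)(\beta^Tx)\,\nu_k^B(dx)\Big|\le\frac1\sigma\int e^{-\sigma^2|\omega|^2/2}|\psi_k(B,\beta\omega)|\,d\omega\le A\sigma^{-d-3}F_k(B)^{1/2}.$$
Thus
$$\sum_k\pi_kI_k\le A\big\{\sigma^{1/(d+2)}+\sigma^{-d-3}\bar F(B)^{1/2}\big\}.$$
If $0<\bar F(B)\le1$, take $\sigma=\bar F(B)^{1/(4d+12)}$, and then $\tau=\sigma^{1/(6d+12)}$ in (A.4). If $\bar F(B)=0$, let $\sigma\to0$ and then $\tau\to0$. If $\bar F(B)>1$, use $R\le2$. ∎

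### Proof for Theorem 2

We need a modulus of continuity for $\xi_h^{B,t}$ that does not deteriorate as $h\to0$. Condition (C1) concerns only unweighted projections of $P$, while $\xi_h^{B,t}$ involves a projection weighted by $e^{it^Tx}$. We pass from one to the other by averaging over hyperplanes, as in the Sobolev estimates for the Radon transform (Natterer, 1986).

**Lemma 2** *Let $0<h\le1\le\Omega$ and $|t|,|t'|\le\Omega$, and put $\varrho=\|B-B'\|+|t-t'|/\Omega$. Then for every $k$,*
$$P_k\big|\xi_h^{B,t}-\xi_h^{B',t'}\big|^2\le A\Omega^2\varrho^{2/(3d+6)}.$$

**Proof** Let $\chi$ be the characteristic function of $P$, and put $g_t(u)=f^B(u)\,\mathrm E(e^{it^TX}\mid B^TX=u)$. Then
$$\xi_h^{B,t}(x)=e^{it^Tx}(K_h*f^B)(B^Tx)-(K_h*g_t)(B^Tx).$$
The Fourier transform of $g_t$ is $\omega\mapsto\chi(t+B\omega)$. By (C2) and (C3), the Lebesgue $L^2$ norms satisfy
$$\|g_t\|_2^2\le M,\qquad\|g_t-g_{t^*}\|_2^2\le M^2|t-t^*|^2.\tag{A.5}$$

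Write $t=Bt_1+\lambda_0b$, where $b$ is a unit vector orthogonal to the columns of $B$. Let $E$ be a $d$-dimensional subspace of $\mathrm{span}(B,b)$ with orthonormal basis $B_E$. Plancherel's theorem and (A.1) give
$$\int_E|z|^2|\chi(z)|^2dz=(2\pi)^d\int|\nabla f^{B_E}|^2\le2M(2\pi)^d.$$
Average over a uniformly distributed $E$. In polar coordinates, the average of the Lebesgue measures on these subspaces is a constant multiple of $|z|^{-1}dz$ on $\mathrm{span}(B,b)$. Hence
$$\int_{\mathbb R}\int_{\mathbb R^d}|\omega|\,|\chi(B\omega+\lambda b)|^2\,d\omega\,d\lambda\le A.$$
For any $\ell>0$, the inner integral is at most $A/\ell$ for some $\lambda\in[\lambda_0,\lambda_0+\ell]$. Put $t^*=Bt_1+\lambda b$. A shift by $t_1$ and (A.5) give
$$\int|\omega|\,|\chi(t^*+B\omega)|^2d\omega\le A(\ell^{-1}+\Omega).$$

Let $h\le\rho\le1$. The squared Fourier transform of $K_h-K_\rho$ is at most $\rho|\omega|$. Applying this to $g_{t^*}$ and using (A.5), we get
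$$\|(K_h-K_\rho)*g_t\|_2^2\le A(\rho/\ell+\rho\Omega+\ell^2).$$
Take $\ell=\rho^{1/3}$. Together with (A.1) and (C2), this yields
$$P_k\big|\xi_h^{B,t}-\xi_\rho^{B,t}\big|^2\le A\Omega\rho^{2/3}.\tag{A.6}$$
For every $\rho\le1$, the Lipschitz property of $K_\rho$ and (C3) also give
$$P_k\big|\xi_\rho^{B,t}-\xi_\rho^{B',t'}\big|^2\le A\rho^{-2d-2}\Omega^2\varrho^2.\tag{A.7}$$

The lemma is trivial unless $0<\varrho<1$. In that case put $\rho=\varrho^{1/(d+2)}$. If $h\ge\rho$, apply (A.7) at bandwidth $h$. If $h<\rho$, apply (A.6) at both parameter values and (A.7) at bandwidth $\rho$. ∎

**Lemma 3** *Let $\theta=p/N\le1$. Let $\Theta$ be a finite subset of a ball of radius $A$ in a normed space of dimension at most $Ap$, with $\log|\Theta|\le Ap\log(e/\theta)$. Let $Z_1,\dots,Z_N$ be independent real processes on $\Theta$ with $|Z_i|\le A$ and*
$$\frac1N\sum_i\mathrm E\{Z_i(z)-Z_i(z')\}^2\le A(\|z-z'\|+\theta)^\gamma.$$
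*Then $\mathrm E\max_z|N^{-1}\sum_i\{Z_i(z)-\mathrm EZ_i(z)\}|\le A'\sqrt\theta$, where $A'$ depends only on $(A,\gamma)$.*

**Proof** Put $J=\lceil\log_2(1/\theta)\rceil$. For $0\le j\le J$ let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\Theta$, and let $\Theta_{J+1}=\Theta$. By (T1) and the assumption on $|\Theta|$, we have $\log|\Theta_j|\le A'p(j+1)$ for all $j\le J+1$.

Link each point of $\Theta_{j+1}$ to a nearest point of $\Theta_j$. The increments along these links have mean variance at most $A'2^{-j\gamma}$. Apply (T2) to $\Theta_0$ and to each level of links. The total is at most
$$A'\sum_{j=0}^{J}\big\{2^{-j\gamma/2}\sqrt{(j+2)\theta}+(j+2)\theta\big\}.$$
This is of order $\sqrt\theta$, since $\sqrt\theta\,(J+2)^2$ is bounded. ∎

We now prove the theorem. In Steps 1 and 2 we condition on the labels outside the reference sample, and show that
$$\mathrm E\Big\{\sum_km_kF_k(\hat B)\,\Big|\,\text{labels}\Big\}\le Ap^{4/D}N^{1-4/D}.\tag{A.8}$$
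Since $F_k\le A$, we may assume that $N>p$ and that $\theta$ is smaller than a constant depending on $d$. Put $P_*=\sum_k(m_k/N)P_k$. By (T1), $\log(|\mathcal B||\mathcal T|)\le Ap\log(e/\theta)$.

**Step 1: the reference sample.** We claim that with probability at least $1-3\theta$, for all $(B,t)\in\mathcal B\times\mathcal T$,
$$\sup_x|\hat\xi^{B,t}(x)|\le A,\qquad P_*|\hat\xi^{B,t}-\xi_h^{B,t}|^2\le A\theta^{1/(2D)},\tag{A.9}$$
$$\sum_k\frac{m_k}N\big|P_k\hat\xi^{B,t}-P_k\xi_h^{B,t}\big|^2\le A\sqrt\theta.\tag{A.10}$$

For the first bound, fix $B$ and partition $\mathbb R^d$ into a grid of cubes of side $h$. Their probabilities $q_z$ under $f^B$ are at most $Mh^d$. Put $H=e^2Mn_0h^d$, and note that $H\ge Nh^d\ge p\theta^{-1/D}\ge1$. By Chernoff's bound, the probability that some cube contains at least $H$ of the points $B^T\tilde X_j$ is at most
$$\sum_z(en_0q_z/H)^H\le e^{-H}\sum_z\frac{q_z}{Mh^d}\le h^{-d}e^{-H}.$$
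For small $\theta$, the sum of this bound over $\mathcal B$ is at most $\theta$. If every cube contains fewer than $H$ points, summing the Gaussian kernel over the cubes gives $n_0^{-1}\sum_jK_h(u-B^T\tilde X_j)\le A$ for all $u$. This bounds $\hat\xi^{B,t}$.

For the other two bounds, (C2) gives, for every $x'$,
$$P_*|W_h^{B,t}(\cdot,x')|^2\le Ah^{-d},\qquad|P_kW_h^{B,t}(\cdot,x')|\le2M.$$
Apply (T3) with $x=\log(|\mathcal B||\mathcal T|/\theta)$, first in $L^2(P_*)$ and then in $\mathbb C^C$ with weights $m_k/N$. As $n_0\ge N$, the squared errors are at most $Ah^{-d}\theta\log(e/\theta)$ and $A\theta\log(e/\theta)$, respectively. Since $h^{-d}\theta\le\theta^{1/D}$, the claim follows.

**Step 2: the pairs.** Fix a reference sample that satisfies (A.9) and (A.10). The pairs are independent, and a pair from class $k$ has law $P_k\otimes P_k$. The mean of $\hat T(B,t)$ is therefore
$$\tilde T(B,t)=\sum_k\frac{m_k}N|P_k\hat\xi^{B,t}|^2.$$
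Put $T(B,t)=\sum_k(m_k/N)|\psi_k(B,t)|^2$. By (A.2), (A.10) and $\sqrt\theta\le h^4$,
$$T\le2\tilde T+Ah^4,\qquad\tilde T\le2T+Ah^4\qquad\text{on }\mathcal B\times\mathcal T.\tag{A.11}$$

Let $\Omega\ge1$. Divide the summands of $\hat T$ by $\Omega$, and index them by $(B,t/\Omega)$ with $B\in\mathcal B$, $t\in\mathcal T$ and $|t|\le\Omega$. They are bounded by (A.9). By (A.9) and Lemma 2, their increments have mean second moment at most
$$A\Omega^{-2}P_*|\hat\xi^{B,t}-\hat\xi^{B',t'}|^2\le A\big(\varrho^{2/(3d+6)}+\theta^{1/(2D)}\big).$$
Lemma 3 shows that the maximum of $|\hat T-\tilde T|$ over these indices has expectation at most $A\Omega\sqrt\theta$. Summing over $\Omega=1,2,4,\dots$ with weights $4\Omega^{-2}$ gives
$$\mathrm EZ\le A\sqrt\theta,\qquad Z=\max_{\mathcal B\times\mathcal T}\frac{|\hat T(B,t)-\tilde T(B,t)|}{(1+|t|)^2}.$$

Put $S(B)=\sup_{t\in\mathbb R^p}T(B,t)/(1+|t|)^2$. By Lemma 1, restricting $t$ to $\mathcal T$ changes this supremum by at most $A\theta$. Choose $B_0\in\mathcal B$ within $\theta^d$ of $\beta$. Since $\psi_k(\beta,\cdot)=0$, (A.3) gives $S(B_0)\le A\theta^{4d/(d+3)}\le A\theta$. The definition of $\hat B$ and (A.11) now give
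$$S(\hat B)\le4S(B_0)+4Z+Ah^4.$$
On the exceptional event of Step 1 we use $S\le4M^2$. Altogether, $\mathrm E\{S(\hat B)\mid\text{labels}\}\le A\theta^{4/D}$. This proves (A.8), because
$$\sum_km_kF_k(B)\le NS(B)\int(1+|\omega|)^{-d-1}d\omega.$$

We have $N\le n$ and $\mathrm EN\le\sum_k\mathrm E\binom{n_k}2\le n^2\sum_k\pi_k^2\le\kappa n^2/C$. Thus $\mathrm EN\le N_1$, and Jensen's inequality gives
$$\mathrm E\sum_km_kF_k(\hat B)\le Ap^{4/D}N_1^{1-4/D}.\tag{A.12}$$

**Step 3: from the paired classes to all classes.** Put $\lambda_k=(n-n_0)\pi_k$ and $\mu_k=\min(\lambda_k,\lambda_k^2)$. We first show that $\mathrm Ee^{-m_k}\le e^{-c_0\mu_k}$ for an absolute constant $c_0>0$.

If $\lambda_k\ge4$, then $m_k\ge(n_k-1)/2$ gives
$$\mathrm Ee^{-m_k}\le\exp\{1/2-(1-e^{-1/2})\lambda_k\}\le e^{-\lambda_k/4}.$$
If $\lambda_k<4$, split the $n-n_0$ observations into two groups, each containing at least a third of them. Then $\Pr(m_k\ge1)\ge(1-e^{-\lambda_k/3})^2\ge c\lambda_k^2$, which again gives the bound.

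By (T4) and Jensen's inequality, every fixed $x\in[0,1]^C$ satisfies
$$\mathrm E\exp\Big(-\sum_km_kx_k\Big)\le\prod_k(\mathrm Ee^{-m_k})^{x_k}\le\exp\Big(-c_0\sum_k\mu_kx_k\Big).$$
Consequently, for any $J$ fixed vectors $x^{(1)},\dots,x^{(J)}\in[0,1]^C$,
$$\mathrm E\max_{j\le J}\sum_k(c_0\mu_k-m_k)x_k^{(j)}\le\log J.\tag{A.13}$$

Let $0<\epsilon\le1$. By (A.3) and (T1), we can partition $\mathbb S$ into $J$ cells, with $\log J\le Ap\log(e/\epsilon)$, so that each $F_k$ oscillates by at most $A\epsilon$ on each cell. Let $A_0=A_0(d,M)$ bound all the $F_k$, and let $x_k^{(j)}$ be the infimum of $F_k/A_0$ over cell $j$.

The classes with $\pi_k<\epsilon/C$ have total probability at most $\epsilon$. All other classes satisfy $\mu_k\ge\epsilon N_0\pi_k/4$. For the cell $j$ that contains $\hat B$, it follows that
$$\sum_k\mu_kx_k^{(j)}\ge\frac{\epsilon N_0}{4A_0}\{\bar F(\hat B)-A\epsilon\},\qquad\sum_km_kx_k^{(j)}\le\frac1{A_0}\sum_km_kF_k(\hat B).$$
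Combining these bounds with (A.12), (A.13) and $\log(e/\epsilon)\le1/\epsilon$ gives
$$\mathrm E\bar F(\hat B)\le A(\epsilon+q/\epsilon^2).$$
If $q\le1$, take $\epsilon=q^{1/3}$, and apply Theorem 1 and Jensen's inequality. If $q>1$, the first assertion is trivial. The lower bound on $\pi_k$ has entered only through the first inequality of Theorem 1.

**Step 4: comparison with $n_*$.** We may assume $n\ge n_*$. Since $n_*\ge\max(p,\sqrt{pC})$,
$$p/N_0=\max(p/n,\,pC/n^2)\le n_*/n.$$
If $\kappa\le M$, then $N_1\le MN_0$, and so $q\le A(n_*/n)^{4/D}$.

If $d\le7$, then $D=8$, and the second term of $q$ is $\sqrt{pN_1}/N_0$. For $n\ge C$ it equals $\sqrt{p/n}$. For $n<C$ it equals
$$\min\big\{(pC^2/n^3)^{1/2},\ (\kappa pC)^{1/2}/n\big\}.$$
In both cases it is at most $(n_*/n)^{1/2}$. ∎

### Proof for Proposition 1

Let $Z\sim N(0,I_p)$. Condition (C0) is immediate, and the second moment in (C3) equals one. We have $f_k^B=\phi_d(1+s_k\bar G)$, where
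$$\bar G(u)=\mathrm EG\{\beta^TBu+\beta^T(I-\mathbf P_B)Z\}.$$
The function $\bar G$ and its first two derivatives are bounded in terms of $d$ alone. This gives (C1) and (C2).

For distinct $s,s'\in\{-1,0,1\}$ put $\Phi(g)=\{(1+sg)(1+s'g)\}^{1/2}$. On $|g|\le1/2$,
$$\Phi''=-\frac{(s-s')^2}{4\Phi^3}\le-\frac2{27}.$$
Two classes with these coefficients therefore lose separation
$$\mathrm E\big[\Phi\{\bar G(B^TZ)\}-\Phi\{G(\beta^TZ)\}\big]\ge V/27,\qquad V=\mathrm E\,\mathrm{var}\{G(\beta^TZ)\mid B^TZ\}.$$
By (C4), every weight is at least $2/\{MC(C-1)\}$. Hence $\Delta(B)\ge V/(108M)$.

Put $\Sigma=\beta^T(I-\mathbf P_B)\beta$, so that $0\preceq\Sigma\preceq I_d$ and $2\,\mathrm{tr}\,\Sigma=\|\mathbf P_B-\mathbf P_\beta\|^2$. With independent $Z_1,Z_2\sim N(0,I_d)$,
$$V=\mathrm E\,\mathrm{var}\big[G\{(I-\Sigma)^{1/2}Z_1+\Sigma^{1/2}Z_2\}\mid Z_1\big].$$
This is a continuous function of $\Sigma$ that does not involve $p$. If it vanishes, then $\Sigma^{1/2}\nabla G$ vanishes on $\mathbb R^d$. The gradients of $G$ span $\mathbb R^d$, so $\Sigma=0$. Compactness of $\{\Sigma:0\preceq\Sigma\preceq I_d,\ 2\,\mathrm{tr}\,\Sigma\ge\epsilon^2\}$ gives $c_\epsilon$.

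Thus $\mathrm{span}(\beta)$ is the only sufficient subspace of dimension $d$. A smaller sufficient subspace would lie in several of dimension $d$, so none exists. ∎

### Proof for Proposition 2

Choose $m$ with $a(2m-1)>1$. Let $\Pi_1$ be the uniform law on $[-1,1]$, and let $\Pi_0$ be its $m$-point Gauss quadrature rule. These probability measures have equal moments up to order $2m-1$. For smooth $g$, the difference $\Pi_1g-\Pi_0g$ is a positive multiple of $g^{(2m)}$ at some point of $[-1,1]$.

For $0<|z|\le1/2$, the derivative of order $2m$ of $s\mapsto\sqrt{1+sz}$ is negative. Hence, with $U\sim N(0,I_d)$, the numbers
$$\alpha_l=\mathrm E\Big\{\int\sqrt{1+sG(U)}\,\Pi_l(ds)\Big\}^2,\qquad l=0,1,$$
satisfy $\alpha_1<\alpha_0$.

Draw the $s_k$ independently from $\Pi_l$. Then $\mathcal H(X)$ is a bounded U-statistic in $s_1,\dots,s_C$, and it converges in probability to $1-\alpha_l$. Given labels in which no class occurs $2m$ or more times, the two priors give the predictors the same law, by moment matching. The remaining label configurations have probability at most
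$$C(n/C)^{2m}\le n^{1-a(2m-1)}\to0.$$
The two laws of the sample therefore merge in total variation. A uniformly consistent estimator of $\mathcal H(X)$ would distinguish them, which is impossible. ∎

### Proof for Theorem 3

**The prior.** Put $\lambda=40n/C$ and $\kappa'=\max\{1,\min(\kappa,1/\lambda)\}$. Independently for each class, make the following choice.

- With probability $1/(2\kappa')$, call the class *heavy*, and set $v_k=\kappa'$ and $s_k=0$.
- Otherwise call it *light*, set $v_k=1$, and let $s_k$ be a fair sign.

Use the densities (2.1) with $\pi_k=v_k/v_+$, where $v_+=\sum_kv_k\ge C$. Then $1/v_+\le\pi_k\le\kappa/C$. Since $\mathrm E(v_+-C)\le C/2$ and $M\ge11$, (C4) fails with probability at most $1/20$.

For $j\ne k$ we have $\Pr(s_j\ne s_k)\ge1/2$. Hence, with probability at least $1/3$, at least a quarter of the pairs have different coefficients. All hypotheses of Proposition 1 thus hold with probability at least $1/3-1/20$.

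Let $0<\epsilon<1/4$. Take a maximal $2\epsilon$-separated subset of $\{y\in\mathbb R^{p-d}:|y|\le1/2\}$. It has at least $(4\epsilon)^{-(p-d)}$ points. Let the first $d-1$ columns of $\beta_y$ be the first coordinate vectors, and let its last column be $(0,\dots,0,\sqrt{1-|y|^2},y^T)^T$. Any two last columns form an acute angle, so
$$\|\mathbf P_{\beta_y}-\mathbf P_{\beta_{y'}}\|\ge|y-y'|\ge2\epsilon.$$
Draw $y$ uniformly from the set, independently of the classes.

**The information bound.** Observe a $\mathrm{Poisson}(\lambda v_k)$ number of predictors from class $k$, independently over $k$. Let $Q_y$ be the law of these data given $y$, with the variables $(v_k,s_k)$ integrated out. Let $Q$ have the same law of counts and standard normal predictors. The mutual information $I$ between $y$ and the data is at most $\max_y\mathrm{KL}(Q_y\|Q)$.

Given the variables $(v_k,s_k)$, each light observation contributes at most $1/4$ to the divergence, and heavy observations contribute nothing. Convexity gives
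$$I\le C\lambda/4=10n.\tag{A.14}$$

Suppose next that $\lambda\le1$, so that $\kappa'\lambda\le1$. Both $Q_y$ and $Q$ are products over the classes. For $m$ observations from a light class, the likelihood ratio is
$$\Lambda_m=\frac12\prod_{i\le m}\{1+G(\beta_y^Tx_i)\}+\frac12\prod_{i\le m}\{1-G(\beta_y^Tx_i)\}.$$
We have $\Lambda_0=\Lambda_1=1$. Under the normal law, $\mathrm E(\Lambda_m-1)^2\le(5/4)^m\le2^m$.

Let $a_m$ be the probability that a class is light and has count $m$. Define $b_m$ in the same way for a heavy class. Then
$$a_m\le\frac{\lambda^m}{m!},\qquad b_m\ge\frac{(\kappa'\lambda)^m}{2e\kappa'\,m!}.$$
For a class with count $m$, the likelihood ratio is $1+a_m(\Lambda_m-1)/(a_m+b_m)$. The $\chi^2$ divergence for one class is therefore at most
$$\sum_{m\ge2}\frac{2^ma_m^2}{a_m+b_m}\le2e\kappa'\sum_{m\ge2}\frac{(2\lambda/\kappa')^m}{m!}\le\frac{A\lambda^2}{\kappa'}.$$
Summing over the classes gives
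$$I\le A\max\Big(\frac{n^2}{\kappa C},\ \frac{n^3}{C^2}\Big)\qquad\text{when }\lambda\le1.\tag{A.15}$$

These bounds imply $I\le A_Lp$ whenever $n\le Ln_*$, with $A_L$ depending only on $L$. There are three cases.

- If $n\le2Lp$, use (A.14).
- If $n>2Lp$, then $n\le2L\min\{(\kappa pC)^{1/2},(pC^2)^{1/3}\}$. When $\lambda\le1$, use (A.15).
- If $n>2Lp$ and $\lambda>1$, then $C<40n$. Together with $n\le2L(pC^2)^{1/3}$, this gives $n\le1600(2L)^3p$. Use (A.14) again.

**Conclusion.** Put the pooled data in random order and apply $\tilde B$ to the first $n$ observations. If there are fewer than $n$, return a fixed matrix. By Chebyshev's inequality, this happens with probability at most $40/39^2<0.03$.

Fano's inequality gives
$$\Pr(\|\mathbf P_{\tilde B}-\mathbf P_{\beta_y}\|\ge\epsilon)\ge1-\frac{A_Lp+\log2}{(p-d)\log\{1/(4\epsilon)\}}.$$
Since $p-d\ge p/(d+1)$, the right side is at least $0.9$ for some $\epsilon$ that depends only on $(d,L)$.

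With probability at least $1/3-1/20-0.03-0.1>1/7$, the error is at least $\epsilon$, there are at least $n$ observations, and the hypotheses of Proposition 1 hold. Given the parameters and a total count of at least $n$, the first $n$ observations are i.i.d. from the corresponding law. Hence one law that satisfies those hypotheses has $\Pr(\|\mathbf P_{\tilde B}-\mathbf P_\beta\|\ge\epsilon)\ge1/7$. Apply Proposition 1, and replace $\epsilon$ by $\min(\epsilon,c_\epsilon)$. ∎

### Proof for Theorem 4

If $n/n_*\to\infty$, Theorem 2 gives $\mathrm E\Delta(\hat B)\to0$ uniformly. Markov's inequality then gives $\mathrm{dist}(\hat B)\to0$ in probability along every well separated sequence.

Otherwise $n\le Ln_*$ along a subsequence, for some $L$, and Theorem 3 applies along it. The laws it supplies are well separated by Proposition 1. For the other values of $n$, take any law that satisfies the hypotheses of that proposition. This proves both negative assertions.

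Finally, we check that a fixed law is well separated, as stated after the theorem. By (A.1), $f_k^B(u)$ is the limit, uniform in $B$, of the continuous functions $B\mapsto\int K_h(u-B^Tx)P_k(dx)$. By Scheffé's lemma, $B\mapsto f_k^B$ is continuous in $L^1$. Thus $\Delta$ is continuous on the compact set $\mathbb S$, and it is bounded away from zero on $\{B:\mathrm{dist}(B)\ge\epsilon\}$. ∎

## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In *ICML*, 2019.

T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 60(1), 2013.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

X. Chen, J. Wu, Z. Yao and J. Zhang. Sufficient dimension reduction for classification. arXiv:1812.03775, 2018.

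H. Cui, R. Li and W. Zhong. Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association*, 110, 2015.

A. Dalalyan, A. Juditsky and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9:1647–1678, 2008.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

J. Duchi, V. Feldman, L. Hu and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. In *NeurIPS*, 2022.

S. Hong, I. Kim and J. Song. Enhancing sufficient dimension reduction via Hellinger correlation. arXiv:2405.19704, 2024.

T. Hsing and R. J. Carroll. An asymptotic theory for sliced inverse regression. *The Annals of Statistics*, 20, 1992.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *The Annals of Statistics*, 11, 1983.

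W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Q. Lin, Z. Zhao and J. S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics*, 46, 2018.

Y. Ma and L. Zhu. Efficient estimation in sufficient dimension reduction. *The Annals of Statistics*, 41, 2013.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

H. Quach and B. Li. On forward sufficient dimension reduction for categorical and ordinal responses. arXiv:2102.06002, 2021.

L. Su and H. White. A consistent characteristic function-based test for conditional independence. *Journal of Econometrics*, 141, 2007.

C. Tosh, A. Krishnamurthy and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. In *ALT*, 2021.

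X. Wang, W. Pan, W. Hu, Y. Tian and H. Zhang. Conditional distance correlation. *Journal of the American Statistical Association*, 110:1726–1734, 2015.

X. Zhang, Q. Mai and H. Zou. The maximum separation subspace in sufficient dimension reduction with categorical response. *Journal of Machine Learning Research*, 21, 2020.
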